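# Parity Without the Parity Point: Exact Limits of Learning Under Signed Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

When algorithmic contact can be unwanted, equal exposure and equal burden generally call for different routing policies. We determine how well the difference can be learned. Two groups of $N$ receivers give independent Bernoulli feedback for $T$ rounds at a fixed budget $q\le 1/2$, and $N,T\to\infty$ with $\log T\le N^{1/4}$. Over all adaptive routers, the receptivity gap that separates the two parities has minimax error $(1+o(1))\kappa(q)/D$. The explicit function $D$ equals $T$ when $T\le\log_4N$ and is asymptotic to $\sqrt{T\log N}$ when $T\gg\log N$. The constant $\kappa(q)$ is Bernstein's constant at $q=1/2$ and is asymptotic to $\pi^{-1}\log(1/q)$ as $q\to0$. When the burden at parity is bounded below, the burden-parity exposure ratio also has minimax error of order $1/D$, and we find the exact constant near homogeneous groups. Parity itself is much easier to reach. If propensities are bounded away from one and burden is averaged over each round's lottery, a single router attains regret $O(\sqrt T)$ and cumulative violation $O(1+\sqrt{T/N})$. Both rates are optimal.

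## 1 Introduction

An agent that starts a conversation helps a receiver who wants it and burdens one who does not. Leshchikova et al. (2026) call this *signed exposure*. They show that a threshold policy can equalize both contact and unwanted contact only if the most receptive members of the two groups have the same mean propensity. They also locate the exposure ratio $r^*$ at which burdens are equal. Their learner estimates $r^*$ from feedback and routes at the estimate. They prove it consistent, report $\tilde O(\sqrt T)$ regret and violation empirically, and leave open the size of $\sum_\ell|\hat r_\ell-r^*|$.

A large pool might be expected to make the problem easy, since $r^*$ is one number and each round brings order $N$ responses. But $r^*$ depends on how propensities vary near the admission threshold. That variation shows only in repeated responses from the same person, and nobody responds more than $T$ times.

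We prove four results. The first three are asymptotic, for $N,T\to\infty$ with $\log T\le N^{1/4}$. **(i)** Feedback has a sharp resolution $D=D(N,T)$. It reveals the first $(1-\varepsilon)D$ Chebyshev moments of a group's propensities, while populations that share $(1+\varepsilon)D$ moments can be indistinguishable (Propositions 1 and 2). **(ii)** The gap that decides whether the parities are compatible has minimax error $(1+o(1))\kappa(q)/D$ (Theorem 1). The constant grows logarithmically with selectivity (Proposition 3). **(iii)** If the burden at parity is bounded below, $r^*$ has minimax error of order $1/D$ (Theorem 2). The open sum then has minimax order $\sqrt{T/\log N}$ for $T\ge\log^2N$ (Corollary 1). **(iv)** If propensities are bounded away from one, the optimal cumulative gap in expected burden has order $1+\sqrt{T/N}$, and it is compatible with optimal regret (Theorem 3). In the worst case, routing at the true $r^*$ incurs a gap of order at least $\sqrt T$ (Proposition 4).

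Scale therefore helps the two tasks very unequally. Over long horizons, halving the worst-case error in $r^*$ requires raising the pool size to the fourth power. Halving the burden gap requires multiplying it by four.

## 2 Related work

**Learning populations of parameters.** The closest statistical results concern $N$ coins tossed $T$ times each. Tian et al. (2017) obtain Wasserstein error of order $1/T$ for $T=O(\log N)$. Vinayak et al. (2019) obtain order $1/\sqrt{T\log N}$ for larger $T$, up to a small power of $N$, and Musco et al. (2025) extend the range. The latter two analyses use Bernstein coefficients of Chebyshev polynomials, as ours does. A recent preprint (arXiv:2612.48663) gives minimax orders for threshold metrics under margin conditions. The order $1/D$ is thus familiar. What we add is the exact constant for a functional with an unknown threshold, the exact transition at $T=\log_4N$, and horizons far beyond polynomial in $N$.

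**Nonsmooth functionals.** Pairing polynomial approximation with moment-matched priors is due to Lepski et al. (1999) and Cai and Low (2011). For the average absolute value of Gaussian means, Cai and Low obtain Bernstein's constant when the means are bounded, and the order of the risk when they are not. Sharp constants governed by a frequency cutoff also occur in deconvolution (Butucea and Tsybakov, 2008). Our eigenfunction identity is classical for the beta–binomial kernel (see Diaconis et al., 2008).

**Adaptive sampling.** Lee and Valiant (2021), Wang et al. (2022), and a recent preprint on nested expectations (arXiv:2612.50848) study population functionals when the scarce resource is the total number of samples. In our setting the binding limit is the number of responses per receiver.

**Fair sequential allocation.** Our router combines the epoch-based exploration of Agarwal et al. (2014) and Simchi-Levi and Xu (2022) with the root-finding iteration of Robbins and Monro (1951). The new point is that the combination gives the optimal dependence of violation on pool size.

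## 3 Setup

Groups $A$ and $B$ each contain $N$ receivers with unknown propensities $e_i\in[0,1]$. The budget $q\in(0,1/2]$ is fixed, $N$ is even, and $qN$ is an integer. In each of $T$ rounds a router contacts $2qN$ distinct receivers, chosen adaptively and possibly at random. Each contact is welcome independently with probability $e_i$, and the router sees the response. Any router can be simulated from the *full table* of $T$ responses per receiver.

For a law $\mu$ with finite mean, let $m_\mu(t)$ be the mean of its top fraction $t$. We use the standard formulas (see Rockafellar and Uryasev, 2002)

$$
U_\mu(t):=t\,m_\mu(t)=\min_\tau\Big\{t\tau+\int(x-\tau)_+\,d\mu\Big\}=\max_{\mu=t\mu_1+(1-t)\mu_2}t\int x\,d\mu_1. \tag{1}
$$

The minimum is attained at an upper $t$-quantile. Also $|U_\mu-U_\nu|\le W_1(\mu,\nu)$, the Wasserstein distance.

Write $m_g,U_g$ for the empirical law of group $g$. Its *burden curve* $\phi_g(t)=t-U_g(t)$ is convex and nondecreasing, with $\phi_g(0)=0$. There are two targets.

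- The *incompatibility gap* is $\Delta=m_B(q)-m_A(q)$. A threshold policy attains both parities exactly when $\Delta=0$.
- The *parity point* is $r^*=t_A^*/t_B^*$, where $t_A^*+t_B^*=2q$ and $\phi_A(t_A^*)=\phi_B(t_B^*)=:h^*$. It is unique when $h^*>0$.

**Resolution.** Define

$$
I(x)=(1+x)\log(1+x)+(1-x)\log(1-x),\qquad D=\max\{d\in[0,T]:TI(d/T)\le\log N\}.
$$

The function $I$ is convex, with $x^2\le I(x)\le x^2\log4$ and $I(1)=\log 4$. Hence

$$
\min\{T,\sqrt{T\log_4N}\}\le D\le\min\{T,\sqrt{T\log N}\}.
$$

Moreover $D=T$ exactly when $T\le\log_4N$, and $D\sim\sqrt{T\log N}$ when $T/\log N\to\infty$.

**The constant.** Call two laws on $\mathbb R$ *admissible* if all their moments are finite and their characteristic functions agree on $[-1,1]$. For $t\in(0,1)$ put

$$
\kappa(t)=\tfrac12\sup\{m_\mu(t)-m_\nu(t):\mu,\nu\text{ admissible}\}.
$$

Let $K$ be a probability density with finite mean $\bar K$ and Fourier transform supported in $[-1,1]$. For admissible laws $\mu*K=\nu*K$, so (1) gives $m_\mu+\bar K\le m_{\mu*K}=m_{\nu*K}\le m_\nu+m_K$. Therefore

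$$
2\kappa(t)\le m_K(t)-\bar K<\infty. \tag{2}
$$

**Conventions.** In Sections 4 and 5, limits are taken as $N,T\to\infty$ with $\log T\le N^{1/4}$. Constants $c,C>0$ may depend on fixed parameters, but never on $N$, $T$ or the pool.

## 4 Feedback reveals $D$ moments and no more

Write propensities as $p(\theta)=\sin^2(\theta/2)$. Then $\cos j\theta$ is a polynomial of degree $j$ in $p$. For $\tau\in[0,1]$, let $\theta_\tau\in[0,\pi]$ solve $p(\theta_\tau)=\tau$, so that $p'(\theta_\tau)=\sigma(\tau):=\sqrt{\tau(1-\tau)}$.

The probability of $k$ welcomes in $T$ contacts is $w_k(\theta)=\binom Tk p^k(1-p)^{T-k}$. On $[0,\pi]$, let $\bar w_k$ be its average and $\hat\theta_k$ its maximizer. Let $P_k$ be the law on $[0,\pi]$ with density proportional to $w_k$, and put $c_{jk}=\int\cos j\theta\,dP_k$. The cosine expansion of $w_k$ is

$$
w_k(\theta)=\bar w_k\Big(1+2\sum_{j=1}^Tc_{jk}\cos j\theta\Big). \tag{3}
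$$

**Lemma 1 (Attenuation of frequencies).** *For $1\le j\le T$, $0\le k\le T$ and $u>0$:*

*(i) $\sum_kw_k(\theta)c_{jk}=\lambda_j\cos j\theta$, where $\lambda_j=\prod_{n=1}^j\frac{T-n+1}{T+n}\ge\exp(-TI(j/T))$.*

*(ii) The event $|\theta-\hat\theta_k|\ge u$ has probability at most $3\exp(-Tu^2/4)$. This holds both for $\theta\sim P_k$ and for fixed $\theta\in[0,\pi]$ with $k\sim\mathrm{Bin}(T,p(\theta))$.*

*(iii) $|c_{jk}|\le3(1+j/\sqrt T)\exp(-TI(j/T)/2)$.*

*Proof.* (i) The operator $f\mapsto\sum_kw_k\int f\,dP_k$ is self-adjoint on $L^2[0,\pi]$. Under $P_k$, $p$ has law $\mathrm{Beta}(k+\frac12,T-k+\frac12)$. The beta and binomial moment formulas show that the operator sends $p^j$ to $\lambda_jp^j$ plus lower powers. The orthogonal polynomials $\cos j\theta$ are therefore eigenfunctions with eigenvalues $\lambda_j$. Since $I'(x)=\log\frac{1+x}{1-x}$ is convex on $[0,1)$,

$$
\log(1/\lambda_j)\le\sum_{n\le j}I'\big((n-\tfrac12)/T\big)\le TI(j/T).
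$$

(ii) Relative entropy is at least $-2$ times the logarithm of the Hellinger affinity. Thus

$$
\mathrm{kl}(k/T,p(\theta))\ge-2\log\cos\frac{\theta-\hat\theta_k}2\ge\frac{(\theta-\hat\theta_k)^2}4.
$$

Chernoff's bound gives the binomial statement. We also have

$$
w_k(\theta)\le w_k(\hat\theta_k)\exp\!\big(-T(\theta-\hat\theta_k)^2/4\big),\qquad w_k(\hat\theta_k)\le2\sqrt T\,\bar w_k. \tag{4}
$$

The second inequality is the standard bound for the Krichevsky–Trofimov mixture (Willems et al., 1995, Lemma 1). Integrating (4) gives the statement for $P_k$.

(iii) Let $j<T$, and choose $y$ with $\tanh y=j/T$. In

$$
\bar w_kc_{jk}=\frac1{2\pi}\int_{-\pi}^\pi w_k(\theta)\exp(\mathrm ij\theta)\,d\theta,
$$

shift the contour to $\theta+\mathrm iy$. There $|p|=(\cosh y-\cos\theta)/2$ and $|1-p|=(\cosh y+\cos\theta)/2$. So the integrand has modulus

$$
\exp(-jy)(\cosh y)^T\,w_k(\Theta)=\exp(-TI(j/T)/2)\,w_k(\Theta),
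$$

where $\Theta\in[0,\pi]$ satisfies $\cos\Theta=\cos\theta\cos\alpha$, with $\alpha=\arcsin(j/T)\le\pi j/(2T)$.

For $\theta\in[0,\pi]$, $\Theta$ is the hypotenuse of a spherical right triangle with legs $\theta$ and $\alpha$. Hence $|\Theta-\theta|\le\alpha$, and (4) gives

$$
\frac1\pi\int_0^\pi w_k(\Theta)\,d\theta\le\frac{2\sqrt T\,\bar w_k}\pi\Big(2\alpha+2\sqrt{\pi/T}\Big)\le3(1+j/\sqrt T)\,\bar w_k.
$$

For $j=T$, let $y\to\infty$. ∎

**Why the cutoff is sharp.** Up to the prefactor in (iii), the unbiased estimate $c_{jk}/\lambda_j$ has size at most $\exp(TI(j/T)/2)$. Frequency $j$ enters the likelihood (3) with at most the reciprocal weight. Both bounds reach the sampling scale at $j=D$.

**Proposition 1 (Below the cutoff).** *Fix $\varepsilon\in(0,1)$ and let $d=\lfloor(1-\varepsilon)D\rfloor$. There is a nonadaptive schedule, independent of $T$, with the following property. For either group, the moments $z_j=N^{-1}\sum_{i\in g}\cos j\theta_{e_i}$ have estimates satisfying, uniformly over pools,*

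$$
\mathbb E\sum_{j=1}^dj^{-2}|\hat z_j-z_j|=o(1/D).
$$

*Proof.* Give each group $qN$ slots. Contact a uniformly random panel of $\lfloor qN/2\rfloor$ members every round, and cycle the other slots through the remaining members. Everyone receives at least $T_0=\lfloor qT/2\rfloor$ contacts.

For $j\le\sqrt{T_0}$, apply Lemma 1 with $T_0$ in place of $T$, and average $c_{jk}/\lambda_j$ over the whole group. The average is unbiased, and $\lambda_j\ge1/4$. Since $\cos j\theta$ is $j$-Lipschitz, Lemma 1(ii) bounds the variance of each summand by $Cj^2/T$. These frequencies contribute at most $C\log T/\sqrt{NT}$.

For $\sqrt{T_0}<j\le d$, average $c_{jk}/\lambda_j$ over the panel, using all $T$ responses. This average is also unbiased. Convexity gives $TI(j/T)\le(1-\varepsilon)\log N$, so each summand has absolute value at most $C\sqrt{\log N}\,N^{(1-\varepsilon)/2}$. Counting both response noise and the choice of panel, the standard deviation is at most $C\sqrt{\log N}\,N^{-\varepsilon/2}$. The weights $j^{-2}$ in this range sum to at most $C/\sqrt T$.

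Both contributions are $o(1/\sqrt{T\log N})$, and hence $o(1/D)$. ∎

**Proposition 2 (Above the cutoff).** *Fix an admissible pair $\mu,\nu$ and $\tau,\varepsilon\in(0,1)$. Let $d=(1+\varepsilon)D$. There are two priors on a group's propensities such that:*

*(i) the empirical law of $d(e_i-\tau)/\sigma(\tau)$ converges in $W_1$, in probability, to $\mu$ under one prior and to $\nu$ under the other;*

*(ii) the two laws of the full table are at total variation distance $o(1)$.*

*Proof.* Put $\gamma=\varepsilon/10$, $W=N^\gamma/\sqrt T$ and $\eta=N^{-2\gamma}$. Draw each receiver's angle independently. With probability $1-\eta$ it is $\theta_\tau+X/d$, where $X\sim\mu$ under the first prior and $X\sim\nu$ under the second. Otherwise it comes from a common background, uniform on $[\theta_\tau-2W,\theta_\tau+2W]\cap[0,\pi]$.

(i) Dominated convergence and $\eta Wd\to0$ give $\mathbb E|d(e_i-\tau)/\sigma(\tau)-X_i|\to0$. The empirical law of the $X_i$ converges in $W_1$ by the law of large numbers.

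(ii) Let $Q,Q'$ be the two laws of one receiver's count, which is sufficient for that receiver's row. By admissibility, frequencies $j\le d$ in (3) cancel in $Q-Q'$. If $d\ge T$, then $Q=Q'$.

Otherwise $TI(D/T)=\log N$. For $j>d$, the quantity $TI(j/T)$ is at least both $(1+\varepsilon)\log N$ and $j^2/T$. Averaging these with weights $1-\varepsilon/4$ and $\varepsilon/4$ gives

$$
TI(j/T)\ge(1+\varepsilon/2)\log N+\varepsilon j^2/(4T).
$$

Summing Lemma 1(iii) over $j>d$ now yields

$$
|Q(k)-Q'(k)|\le C\bar w_k\sqrt T\,N^{-1/2-\varepsilon/4}.
$$

We bound $\sum_k(Q-Q')^2/(Q+Q')$, which dominates the squared Hellinger distance. Call $k$ *near* if $|\hat\theta_k-\theta_\tau|\le W$, and let $Q_0$ be the law of the count under the background.

For near $k$, Lemma 1(ii) shows that $P_k$ gives the background interval mass at least $1/2$. Hence $\bar w_k\le3WQ_0(k)$. Since $Q\ge\eta Q_0$, the near terms sum to at most

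$$
CW^2T\,N^{-1-\varepsilon/2}/\eta=CN^{-1-\varepsilon/10}.
$$

Bound each remaining term by $|Q(k)-Q'(k)|$, in which the background cancels. Folding an angle into $[0,\pi]$ does not increase its distance from $\theta_\tau$. So under either main component, the count fails to be near with probability at most

$$
\Pr(|X|>dW/2)+3\exp(-TW^2/16).
$$

This is $o(1/N)$, because $dW\ge N^\gamma$ and $X$ has all moments. The squared Hellinger distance per receiver is therefore $o(1/N)$, and tensorization proves (ii). ∎

## 5 The exact cost of measuring the incompatibility

To turn moments into top means, we approximate the hinge in (1). The approximation needs different tolerances above and below the threshold, because the two sides carry masses $t$ and $1-t$.

Let $\mathcal B$ be the real Schwartz functions with Fourier transform supported in $[-1,1]$. Fix an even probability density $K\in\mathcal B$ that is maximal at zero and has Fourier support in $[-\frac12,\frac12]$. Put $f_0=x_+*K$. The difference $x_+-f_0$ decreases rapidly at infinity.

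**Lemma 2 (An optimal hinge).** *For $t\in(0,1)$ and $\varepsilon>0$, there are $\psi\in\mathcal B$, $c_0\in\mathbb R$ and $a,b\ge0$ such that $f=f_0+\psi+c_0$ satisfies*

$$
\max(x-a,-b)\le f(x)\le x_+\quad(x\in\mathbb R),\qquad ta+(1-t)b\le2t\kappa(t)+\varepsilon.
$$

*Proof.* For a triple $\omega=(\mu_1,\mu_2,\nu)$ of laws on $[-\infty,\infty]$, define

$$
\mathcal L(\omega,\psi)=t\!\int(x-f_0-\psi)\,d\mu_1-(1-t)\!\int(f_0+\psi)\,d\mu_2-\int(x_+-f_0-\psi)\,d\nu,
$$

extending the integrands by their limits. The space of triples is compact. On it, $\mathcal L(\cdot,\psi)$ is affine and upper semicontinuous, with values in $[-\infty,\infty)$.

We claim that $\inf_\psi\mathcal L(\omega,\psi)\le2t\kappa(t)$ for every $\omega$. Put $\mu=t\mu_1+(1-t)\mu_2$. The infimum is $-\infty$ unless $\mathcal L(\omega,0)$ is finite and $\mu-\nu$ annihilates $\mathcal B$. In that remaining case, the restrictions of $\mu$ and $\nu$ to $\mathbb R$ have the same Fourier transform on $[-1,1]$.

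Multiply the restrictions of all three laws by $K(x/M)/K(0)$, where $M\ge2$. Place the missing mass of $\mu_1$ at $M$ and that of $\mu_2$ at $-M$. Give $\nu$ the same two atoms that $\mu$ has gained. The new $\mu,\nu$ are probability laws with all moments, and their characteristic functions agree for $|\xi|\le1-1/M$. In particular $\mu*K=\nu*K$, so the $f_0$ terms cancel. By (1) and rescaling, the new triple $\omega_M$ satisfies

$$
\mathcal L(\omega_M,0)=t\int x\,d\mu_1-\int x_+\,d\nu\le U_\mu(t)-U_\nu(t)\le\frac{2t\kappa(t)}{1-1/M}.
$$

As $M\to\infty$, the contribution of the added atoms to $\mathcal L$ vanishes. Dominated convergence gives $\mathcal L(\omega_M,0)\to\mathcal L(\omega,0)$, which proves the claim.

The open sets $\{\mathcal L(\cdot,\psi)<2t\kappa(t)+\varepsilon\}$ therefore cover the space of triples. Take a finite subcover. Finite-dimensional separation gives a convex combination $\psi$ with $\mathcal L(\cdot,\psi)\le2t\kappa(t)+\varepsilon$ everywhere. Set

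$$
c_0=\inf(x_+-f_0-\psi),\qquad a=\sup(x-f),\qquad b=\sup(-f).
$$

Testing on point masses gives the bound on $ta+(1-t)b$. Finally, $f(0)\le0$ implies $a,b\ge0$. ∎

**Lemma 3 (Transfer to polynomials).** *Fix $f,a,b$ from Lemma 2. For every integer $d\ge1$ and every $\tau\in[0,1]$, there is $f_\tau(\theta)=\sum_{j=0}^d\alpha_j(\tau)\cos j\theta$, with $|\alpha_j|\le C/j^2$ for $j\ge1$, such that*

$$
\max\Big(p-\tau-\frac{\sigma a}d,\,-\frac{\sigma b}d\Big)-\frac C{d^2}\le f_\tau\le(p-\tau)_++\frac C{d^2}.
$$

*Here $p=p(\theta)$ and $\sigma=\sigma(\tau)$, and $C$ is independent of $\theta,\tau,d$.*

*Proof.* The function $H=x_+-f_0-\psi$ decreases rapidly. Since $H''=\delta_0-K-\psi''$, we have $\hat H(\xi)=-\xi^{-2}$ for $|\xi|\ge1$. Put

$$
u(\theta)=(p(\theta)-\tau)_+,\qquad R(\theta)=\frac\sigma d\sum_\pm\sum_{n\in\mathbb Z}H\big(d(\pm\theta-\theta_\tau+2\pi n)\big).
$$

On the circle, $u''$ consists of atoms of mass $\sigma$ at $\pm\theta_\tau$ and a function of uniformly bounded variation. The $j$th cosine coefficients of $u$ and $R$ are therefore

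$$
-\frac{2\sigma\cos j\theta_\tau}{\pi j^2}+O(j^{-3})
\qquad\text{and}\qquad
\frac{2\sigma}{\pi d^2}\operatorname{Re}\big[\exp(-\mathrm ij\theta_\tau)\hat H(j/d)\big].
$$

Their difference is $O(j^{-2})$ for $j\le d$ and $O(j^{-3})$ for $j>d$. Let $f_\tau$ be the degree-$d$ partial sum of $u-R+\sigma c_0/d$. The truncation error is $O(d^{-2})$.

For $\theta\in[0,\pi]$, write $x=d(\theta-\theta_\tau)$. The main term of $R$ is $\sigma H(x)/d$. Its two nearest reflections have arguments of size at least $2d\sigma$, so they contribute $O(d^{-2})$. The other terms have arguments of size at least $\pi d$ and contribute $O(d^{-3})$ in total. Hence

$$
f_\tau=(p-\tau)_+-\frac\sigma d\big(x_+-f(x)\big)+O(d^{-2}).
$$

The upper bound follows from $f\le x_+$. For the lower bound, put $M=\max(a,b)$. Lemma 2 gives $x_+-f\le\min(a+x_-,\,b+x_+,\,M)$. Taylor's theorem and the monotonicity of $p$ give

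$$
(p-\tau)_\pm\ge(\sigma/d)\min(x_\pm,M)-O(d^{-2}).
$$

Substituting these two bounds completes the proof. ∎

**Theorem 1 (Exact minimax error).** *Fix $t\in(0,1)$, and let $N,T\to\infty$ with $\log T\le N^{1/4}$. Taking infima over all routers and estimators, and suprema over all pools,*

$$
\inf\sup\mathbb E|\hat m-m_g(t)|=\frac{\kappa(t)+o(1)}{2D},\qquad
\inf\sup\mathbb E|\hat\Delta-\Delta|=\frac{\kappa(q)+o(1)}D.
$$

*A nonadaptive schedule attains both.*

*Proof. Upper bound.* Use Proposition 1 and Lemmas 2 and 3, with $d=\lfloor(1-\varepsilon)D\rfloor$ and $\hat z_0=1$. For an interval $J\subseteq[0,1]$, let $\sigma_J=\max_J\sigma$ and $E(s)=\sigma_J(sa+(1-s)b)/(2d)$. Define

$$
\hat U(s)=\inf_{\tau\in J}\Big\{s\tau+\sum_{j=0}^d\alpha_j(\tau)\hat z_j\Big\}+E(s).
$$

Suppose $J$ contains an upper $s$-quantile of the group, and first replace $\hat z_j$ by $z_j$. At that quantile, the expression in braces is at most $U_g(s)+C/d^2$.

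For any $\tau$, apply the first lower bound of Lemma 3 to the top fraction $s$ and the second to the rest. This shows that the expression is at least $U_g(s)-2E(s)-C/d^2$.

Restoring $\hat z_j$ changes it by at most $C\sum_jj^{-2}|\hat z_j-z_j|$. So, simultaneously for all such $s$,

$$
|\hat U(s)-U_g(s)|\le E(s)+Z,\qquad\mathbb EZ=o(1/D). \tag{5}
$$

Take $J=[0,1]$ and $s=t$, divide by $t$, and let $\varepsilon\to0$. For $\Delta$, add the errors of the two groups at $t=q$.

*Lower bound.* We use the two-point argument in the following form. Suppose two priors give tables at total variation distance $o(1)$. Suppose the target equals $v_0+o_P(1/D)$ under one and $v_1+o_P(1/D)$ under the other, with $v_1-v_0=O(1/D)$. Then every estimator has average error at least

$$
|v_1-v_0|/2-o(1/D). \tag{6}
$$

Indeed, $|\hat v-v_0|+|\hat v-v_1|\ge|v_1-v_0|$, and this remains true when each loss is truncated at $|v_1-v_0|$. After truncation, events of probability $o(1)$ contribute $o(1/D)$.

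Apply Proposition 2 at $\tau=1/2$, with $d=(1+\varepsilon)D$. Under the first prior,

$$
m_g(t)=\frac12+\frac{m_\mu(t)+o_P(1)}{2d},
$$

and likewise for $\nu$. Use (6), optimize the admissible pair, and let $\varepsilon\to0$. For $\Delta$, draw the groups independently and compare $(\mu,\nu)$ with $(\nu,\mu)$. ∎

For a class $\mathcal P$ of pools, let $\mathcal R(\mathcal P)$ be the minimax value of $\mathbb E|\log(\hat r/r^*)|$.

**Theorem 2 (The parity point).** *In the same asymptotic regime:*

*(i) For fixed $h_0\in(0,q)$, the class of pools with $h^*\ge h_0$ has $\mathcal R\asymp1/D$.*

*(ii) Fix $\tau_A,\tau_B\in(0,1)$. Let $t_A^0+t_B^0=2q$ and $t_A^0(1-\tau_A)=t_B^0(1-\tau_B)$. Let $\mathcal P_\rho$ consist of the pools with $N^{-1}\sum_{i\in g}|e_i-\tau_g|\le\rho$ in both groups. As $\rho\to0$, both $\liminf D\mathcal R(\mathcal P_\rho)$ and $\limsup D\mathcal R(\mathcal P_\rho)$ tend to*

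$$
\sum_{g\in\{A,B\}}\kappa(t_g^0)\sqrt{\frac{\tau_g}{1-\tau_g}}.
$$

*Proof. Upper bounds.* Put $\Gamma(s)=\phi_A(s)-\phi_B(2q-s)$, and let $\hat\Gamma$ be its continuous estimate from (5). Let $S$ be a closed interval known to contain $t_A^*$. Take $\hat s$ to be the largest $s\in S$ with $\hat\Gamma(s)\le0$, or the left endpoint if there is none. Since $\Gamma$ is nondecreasing, $|\Gamma(\hat s)|\le\sup_S|\hat\Gamma-\Gamma|$.

Set $\hat r=\hat s/(2q-\hat s)$, $u=\hat s/t_A^*$ and $v=(2q-\hat s)/t_B^*$. Because $\phi_g(t)/t$ is nondecreasing, $|\Gamma(\hat s)|\ge h^*|u-v|$. Therefore

$$
|\log(\hat r/r^*)|=|\log(u/v)|\le\frac{\sup_S|\hat\Gamma-\Gamma|}{h^*\min(u,v)}. \tag{7}
$$

For (i), take $S=[h_0,2q-h_0]$ and $J=[0,1]$.

For (ii), we have $|\phi_g(s)-s(1-\tau_g)|\le\rho$. Thus $t_g^*=t_g^0+O(\rho)$ and $h^*=t_g^0(1-\tau_g)+O(\rho)$. By Markov's inequality, quantiles at depths near $t_g^0$ lie within $O(\rho)$ of $\tau_g$. We may therefore take $S$ and each group's interval $J$ to have length $O(\rho)$, and apply Lemma 2 at $t_g^0$. By (5), as $\varepsilon,\rho\to0$, the upper limit of $D$ times the expected numerator in (7) is at most $\sum_g\sigma(\tau_g)t_g^0\kappa(t_g^0)$. Also $u,v=1+O(\rho)$. This gives the stated constant.

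*Lower bounds.* Apply Proposition 2 independently to each group at $\tau_g$, with an admissible pair $(\mu_g,\nu_g)$. The pool lies in $\mathcal P_\rho$ with probability tending to one, and $t_g^*\to t_g^0$ in probability. Since $r^*=(1-m_B(t_B^*))/(1-m_A(t_A^*))$, under $(\mu_A,\nu_B)$ we have

$$
\log r^*=\log\frac{1-\tau_B}{1-\tau_A}+\frac1d\Big[\frac{\sigma(\tau_A)}{1-\tau_A}m_{\mu_A}(t_A^0)-\frac{\sigma(\tau_B)}{1-\tau_B}m_{\nu_B}(t_B^0)+o_P(1)\Big].
$$

Compare this with $(\nu_A,\mu_B)$, apply (6), optimize both pairs, and let $\varepsilon\to0$. This proves (ii).

The class in (i) contains some $\mathcal P_\rho$ with $\tau_A=\tau_B<1-h_0/q$. Its constant is positive by Proposition 3 below. ∎

**Corollary 1 (Cumulative estimation error).** *Fix $h_0\in(0,q)$, and let $N\to\infty$ with $\log^2N\le T\le\exp(N^{1/4})$. On pools with $h^*\ge h_0$, the minimax value of $\mathbb E\sum_{\ell\le T}|\hat r_\ell-r^*|$ has order $\sqrt{T/\log N}$.*

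*Proof.* The target lies in a fixed compact subinterval of $(0,\infty)$. After clipping the estimates, absolute and logarithmic errors are comparable.

The schedule of Proposition 1 serves all horizons at once. Its total error is at most

$$
C\sum_{\ell\le T}1/D(N,\ell)\le C\big(\log\log N+\sqrt{T/\log N}\big).
$$

Conversely, every $\hat r_\ell$ can be computed from the full table at time $T$. The same two priors therefore force error at least $c/D(N,T)$ in every round. ∎

**Proposition 3 (The price of selectivity).** *Let $E_d$ be the best uniform error in approximating $|x|$ on $[-1,1]$ by polynomials of degree $d$. Let $\kappa_0=\lim dE_d=0.2801\ldots$ be Bernstein's constant (Bernstein, 1914; Varga and Carpenter, 1985). Then $\kappa(t)>0$ on $(0,1)$, and*

$$
\kappa(1/2)=\kappa_0,\qquad\kappa(t)\sim\frac1\pi\log\frac1t\quad(t\to0).
$$

The proof is in Appendix A.

**Scarcity and measurement.** Leshchikova et al. find in their data that the parities move apart as the budget shrinks. Proposition 3 shows that the worst-case error in measuring their separation also diverges, on the scale $1/D$. The cause is not a shortage of contacts, since the lower bound allows every receiver to be observed in every round.

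## 6 Reaching parity without estimating the parity point

In round $\ell$, let the router choose contact probabilities

$$
x\in\mathcal X=\Big\{x\in[0,1]^{2N}:\sum_ix_i=2qN\Big\}
$$

and draw a set with these marginals. We measure exposure and burden in expectation over this draw:

$$
t_g=\frac1N\sum_{i\in g}x_i,\qquad h_g=\frac1N\sum_{i\in g}x_i(1-e_i).
$$

Yield per contact is $1-(h_A+h_B)/(2q)$. Regret against the burden-parity optimum and cumulative violation are

$$
\mathrm{Reg}_T=\sum_{\ell\le T}\frac{h_{A,\ell}+h_{B,\ell}-2h^*}{2q},\qquad V_T=\sum_{\ell\le T}|h_{A,\ell}-h_{B,\ell}|.
$$

Assume $e_i\le1-\delta$ for a known $\delta\in(0,1/4]$. Write $\langle v\rangle=N^{-1}\sum_iv_i$, summing over both groups.

**Algorithm (fix the targeting, then balance).** Epoch $k=0,1,\dots$ lasts $2^k$ rounds. Put $\gamma_k=2^{-k/2}$.

1. Let $x^0\equiv q$. For $k\ge1$, let $x^k$ minimize $\max_g\hat h_g(x)-\gamma_k\langle\log x\rangle$ over $\mathcal X$. Here $\hat h_g$ uses inverse-probability-weighted estimates of $1-e_i$ from the previous epoch.
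2. Obtain $x(s)$ from $x^k$ by resizing $A$ to exposure $s$ and $B$ to exposure $2q-s$. To resize from $t^0$ to $t$, replace $x_i$ by $x_it/t^0$ if $t\le t^0$, and by $x_i+(1-x_i)(t-t^0)/(1-t^0)$ otherwise.
3. Let $\Pi$ denote projection onto $[q\delta,2q-q\delta]$, and start at $s_1=\Pi(t_A(x^k))$. In round $n$ of the epoch, play $x(s_n)$. Let $G_n$ be the observed number of unwanted contacts in $A$ minus that in $B$, divided by $N$. Update
$$
s_{n+1}=\Pi\Big(s_n-\frac{G_n}{\delta(n+\lceil2/\delta\rceil)}\Big).
$$

Sets are drawn by dependent rounding, which gives the exact size, the prescribed marginals and nonpositive pairwise correlations (Srinivasan, 2001).

**Theorem 3 (Optimal regret and violation together).** *For all $N,T$ and all pools with $e_i\le1-\delta$, this router satisfies*

$$
\mathbb E\,\mathrm{Reg}_T\le C\sqrt T,\qquad\mathbb EV_T\le C\big(1+\sqrt{T/N}\big),
$$

*where $C$ depends only on $q$ and $\delta$. On this class, each bound is minimax optimal up to a constant.*

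**Proposition 4 (Tracking the parity point conflicts with parity).** *Let $r_\ell=t_{A,\ell}/t_{B,\ell}$. For every $N,T$ and every router, even one told both groups' empirical distributions, some pool with propensities in $[\frac14,\frac34]$ has*

$$
\mathbb E\Big[V_T+\sum_{\ell\le T}|r_\ell-r^*|\Big]\ge c\sqrt T.
$$

Both proofs are in Appendix B.

**Why the true parity point is the wrong target.** The ratio $r^*$ balances burdens under perfect targeting. During learning, a group whose willing members are harder to find bears extra burden at that ratio. In large pools and over long horizons, optimal violation therefore requires departing from $r^*$ in the worst case.

## 7 Discussion and limitations

For $T\gg\log N$, and under the assumptions of Theorems 2 and 3, the three learning tasks have different worst-case rates.

| Task | Minimax order | Source |
|---|---|---|
| Match the optimal yield (average regret) | $1/\sqrt T$ | Theorem 3 |
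| Report the parity point | $1/\sqrt{T\log N}$ | Theorem 2 |
| Equalize expected burden (average gap) | $1/T+1/\sqrt{NT}$ | Theorem 3 |

We treat two groups of equal size with fixed propensities and independent responses. The hard pools for estimation concentrate near the admission threshold, and smoothly spread populations may allow faster rates. Theorems 1 and 2 are asymptotic at a fixed budget, with the limit $q\to0$ taken afterwards. Their schedule is designed for measurement and carries no regret guarantee. Theorem 3 controls burden averaged over a round's lottery, around which realized counts still fluctuate. The lower bounds apply to the Thompson-sampling learner of Leshchikova et al., but we prove no upper bound for that particular learner.

## References

- Agarwal, Hsu, Kale, Langford, Li and Schapire (2014). Taming the monster: a fast and simple algorithm for contextual bandits. *ICML*.
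- Bernstein (1914). Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.*
- Butucea and Tsybakov (2008). Sharp optimality in density deconvolution with dominating bias. *Theory Probab. Appl.*
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Diaconis, Khare and Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*
- Lee and Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Leshchikova, Kuskova, Zaytsev and Klimov (2026). Signed exposure: fair routing of algorithmic attention when attention can harm. arXiv:2609.29513.
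- Musco, Musco, Rosenblatt and Singh (2025). Sharper bounds for Chebyshev moment matching, with applications. *COLT*.
- Robbins and Monro (1951). A stochastic approximation method. *Ann. Math. Statist.*
- Rockafellar and Uryasev (2002). Conditional value-at-risk for general loss distributions. *J. Banking Finance*.
- Simchi-Levi and Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
- Srinivasan (2001). Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Tian, Kong and Valiant (2017). Learning populations of parameters. *NeurIPS*.
- Varga and Carpenter (1985). On the Bernstein conjecture in approximation theory. *Constr. Approx.*
- Vinayak, Kong, Valiant and Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, Baharav, Han, Jiao and Tse (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.
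- Willems, Shtarkov and Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory*.
- Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.
- Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

## Appendix A. Proof of Proposition 3

**Positivity and the value at one half.** Apply Lemma 3 at $\tau=1/2$, and view $2f_\tau$ as a polynomial in $z=2p-1$. Adding its reflection gives a polynomial between $|z|-(a+b)/d$ and $|z|$, up to $O(d^{-2})$. Thus $a+b\ge2\kappa_0$. Lemma 2 then gives $t\kappa(t)\ge\kappa_0\min(t,1-t)$.

Conversely, translate an admissible pair so that $\nu$ has median zero. The two means agree, so (1) gives

$$
m_\mu(\tfrac12)-m_\nu(\tfrac12)\le\int|x|\,d(\mu-\nu)=\lim_{n\to\infty}\int n|\sin(x/n)|\,d(\mu-\nu)\le2\kappa_0.
$$

The last step holds because $\mu-\nu$ annihilates polynomials of degree $n$ in $\sin(x/n)$. Hence $\kappa(1/2)=\kappa_0$.

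**Upper bound as $t\to0$.** Fix an integer $n\ge2$ and $\varepsilon\in(0,1)$. For $\eta>0$, define

$$
\zeta(\xi)=(1-\xi^2)^n\Big(\frac{1+\xi}{1-\xi}\Big)^{\mathrm i\eta},\qquad\Psi(x)=\int_{-1}^1\zeta(\xi)\exp(\mathrm ix\xi/2)\,d\xi.
$$

This is the classical integral behind the Coulomb wave functions. The density $K_\eta\propto|\Psi|^2$ has Fourier support in $[-1,1]$. By Plancherel's theorem, its normalizing constant is independent of $\eta$, and its mean is

$$
-4\eta\,\frac{\int_{-1}^1(1-\xi^2)^{2n-1}d\xi}{\int_{-1}^1(1-\xi^2)^{2n}d\xi}=-4\eta\Big(1+\frac1{4n}\Big).
$$

For $x\ge0$, move the contour to the circular arc in the upper half-plane on which $\arg\frac{1+\xi}{1-\xi}=\pi-\varepsilon$. On this arc $|1-\xi^2|=2\operatorname{Im}\xi/\sin\varepsilon$. Hence

$$
|\Psi(x)|\le C(1+x)^{-n}\exp(-\eta(\pi-\varepsilon)),
$$

with $C$ independent of $\eta$. Choose $\eta=\log(1/t)/(2(\pi-\varepsilon))$. Then $m_{K_\eta}(t)\le t^{-1}\int x_+K_\eta\le C$, and (2) gives

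$$
\kappa(t)\le\frac{1+1/(4n)}{\pi-\varepsilon}\log\frac1t+C.
$$

Since $n$ and $\varepsilon$ are arbitrary, the upper asymptotic follows.

**Lower bound as $t\to0$.** Take $f$ from Lemma 2 with tolerance $t$. Then $a\le2\kappa(t)+1$. The upper bound just proved gives $b\le\exp(-\Lambda)$ for some $\Lambda\sim\log(1/t)$. Since $f''\in\mathcal B$, the function $f$ is entire, and $|f(z)|\le C_f(1+|z|)^2\exp|\operatorname{Im}z|$.

Put $x_0=2\Lambda/\pi$. On the plane slit along $(-\infty,0]$ and $[x_0,\infty)$, define, with principal square roots,

$$
v(z)=\operatorname{Re}\int_0^z\sqrt{\frac{x_0-s}s}\,ds.
$$

This harmonic function equals $0$ on the left slit and $\Lambda$ on the right slit. At infinity it equals $|\operatorname{Im}z|+O(\log|z|)$.

We have $|f|\le b$ on the left slit and $|f(x)|\le1+x$ on the right. So the subharmonic function

$$
\log|f(z)|+\Lambda-v(z)-2\log|1+\sqrt z|
$$

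is nonpositive on both slits and is at most $O(\log|z|)$ at infinity. Subtracting an arbitrarily small multiple of $\operatorname{Re}z^{1/4}$ and applying the maximum principle shows that it is nonpositive throughout.

At $z=(1-\varepsilon)x_0$, we have $v(z)=(1-c_\varepsilon)\Lambda$, where $c_\varepsilon>0$ is independent of $t$. Thus, for small $t$,

$$
(1-\varepsilon)x_0-a\le f(z)\le(1+\sqrt{x_0})^2\exp(-c_\varepsilon\Lambda)\le1.
$$

Together with $a\le2\kappa(t)+1$, this gives the lower asymptotic. ∎

## Appendix B. Proofs of Theorem 3 and Proposition 4

Put $F=\max(h_A,h_B)$. Every allocation has $h_g\ge\phi_g(t_g)$, and $t_g\ge t_g^*$ for at least one group. Hence $\min_{\mathcal X}F=h^*$. Write $R(x)=F(x)-h^*\ge0$.

**Targeting across epochs.** We construct random variables $\epsilon_k$ with $\mathbb E\epsilon_k\le C\gamma_k$ such that

$$
\tfrac12R(x^k)+\gamma_k\langle z/x^k\rangle\le2R(z)+\epsilon_k\qquad\text{for all }z\in\mathcal X. \tag{8}
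$$

For $k=0$, take $\epsilon_0=3$.

Throughout epoch $k$ we have $x(s_n)\ge\delta x^k/2$. The error $\xi_i$ of the weighted estimate is an average of $2^k$ martingale differences, each of conditional variance at most $2/(\delta x_i^k)$. Thus $Z_k=\langle x^k\xi^2\rangle$ satisfies $\mathbb EZ_k\le4\gamma_k^2/\delta$.

Let $\hat F=\max_g\hat h_g$ be built from these estimates. The arithmetic–geometric mean inequality, $z^2\le z$, and (8) give

$$
|\hat F(z)-F(z)|\le\langle z|\xi|\rangle\le\frac{\gamma_k}4\langle z/x^k\rangle+\frac{Z_k}{\gamma_k}\le\frac{R(z)}2+\frac{\epsilon_k}4+\frac{Z_k}{\gamma_k}.
$$

First-order optimality of $x^{k+1}$ and convexity of $\hat F$ give

$$
\hat F(x^{k+1})+\gamma_{k+1}\langle z/x^{k+1}\rangle\le\hat F(z)+2\gamma_{k+1}.
$$

Combining these proves (8) at $k+1$, with $\epsilon_{k+1}=\epsilon_k/2+2Z_k/\gamma_k+2\gamma_{k+1}$. Since $\gamma_{k+1}/\gamma_k>1/2$, this recursion yields $\mathbb E\epsilon_k\le C\gamma_k$. Taking $z$ optimal in (8) gives $\mathbb ER(x^k)\le C\gamma_k$.

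**Balancing within an epoch.** Along $x(s)$, $s\in[0,2q]$, the slope of $h_A$ lies in $[\delta,1]$ and that of $h_B$ lies in $[-1,-\delta]$. They meet at a unique point $s^\circ$. Since $\delta t_g\le h_g\le t_g$, this point lies in $[q\delta,2q-q\delta]$. The slope bounds give

$$
|s_1-s^\circ|\le R(x^k)/\delta,\qquad R(x(s))\le R(x^k)+|s-s^\circ|,\qquad|h_A-h_B|\le2|s-s^\circ|.
$$

Given the past, $G_n$ has mean $h_A-h_B$. By the nonpositive correlations, each group's count has variance at most $N/4$. So $G_n$ has variance at most $1/N$.

Condition on the start of the epoch, and put $u_n=\mathbb E(s_n-s^\circ)^2$ and $m=n+\lceil2/\delta\rceil$. Projection is nonexpansive, so

$$
u_{n+1}\le(1-2/m)^2u_n+\frac1{\delta^2m^2N}.
$$

Multiply by $m^2(m-1)^2$ and telescope. This gives $u_n\le C(u_1n^{-4}+1/(Nn))$. Taking square roots and removing the conditioning,

$$
\mathbb E\sum_{n\le2^k}|s_n-s^\circ|\le C\big(2^{-k/2}+\sqrt{2^k/N}\big).
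$$

Summing over epochs bounds $V_T$. A round's regret is at most $R(x(s_n))/q$, so the same sum, together with $\sum_k2^k\,\mathbb ER(x^k)\le C\sqrt T$, bounds the regret.

**The violation lower bound.** Give every receiver in $B$ burden $1/2$. Give every receiver in $A$ burden $1/2+\varepsilon$ in one pool and $1/2-\varepsilon$ in another. At $t_A=s$, the two gaps are $s-q\pm\varepsilon s$. Their absolute values sum to $2\max(|s-q|,\varepsilon s)\ge q\varepsilon$.

With $\varepsilon=c/\sqrt{NT}$, Pinsker's inequality puts the two tables within total variation $1/2$. This forces $\mathbb EV_T\ge c\sqrt{T/N}$ in one pool. With $\varepsilon=1/4$, the first round alone forces a constant.

**The regret lower bound and Proposition 4.** Call a group *paired* if it is split into $N/2$ pairs, each with burdens $1/2-\varepsilon$ and $1/2+\varepsilon$ in an independent random order. Its empirical distribution is fixed, so revealing it gives the router no information. Choose $\varepsilon=cq/\sqrt T$ so that reversing one pair changes the law of the table by at most $q$ in total variation.

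In any round, the expected contact probability of the more willing member of a pair then exceeds that of the other by at most $q$. A paired group therefore satisfies

$$
\mathbb Eh_g\ge\tfrac12\mathbb Et_g-\varepsilon q/2. \tag{9}
$$

If both groups are paired, then $h^*=q(1/2-\varepsilon)$. By (9), the expected regret is at least $\varepsilon/2$ per round. This completes Theorem 3.

For Proposition 4, pair $A$ and give every member of $B$ burden $1/2-\varepsilon$. Then $r^*=1$, and (9) gives

$$
\mathbb E(h_A-h_B)\ge(1-\varepsilon)(\mathbb Et_A-q)+\varepsilon q/2.
$$

Since $|t_A-q|\le|r_\ell-1|$, every round has $\mathbb E|h_A-h_B|+\mathbb E|r_\ell-1|\ge\varepsilon q/2$. Sum over rounds, and fix an ordering of the pairs for which the total is at least its average. ∎
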